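\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{\LARGE\bf A Short Proof of the Rate Guarantee for Distributed Gradient Tracking on Stochastic MPECs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit rs-DZGT, the zeroth-order gradient tracking method of Ebrahimi, Shanbhag, and Yousefian for stochastic mathematical programs with equilibrium constraints (MPECs) over networks. Its $\mathcal{O}(1/\sqrt K)$ guarantee was obtained from three coupled recursions and a Lyapunov function. We give a short, self-contained proof without any coupling. The gradient estimates are bounded in mean square, so a one-line induction bounds the tracker. This bounds the consensus error, and the network average is then an inexact stochastic gradient iteration. The argument holds for every stepsize constant and every horizon, and it recovers the original inequality with constants that are no worse.
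\end{abstract}

\section{INTRODUCTION}
Let $m$ agents on a network cooperate to solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\text{minimize}_{x\in\R^n}\quad& f(x)\triangleq\tfrac1m\textstyle\sum_{i=1}^m\E[\tilde h_i(x,z(x),\xi_i)]\\
\text{subject to}\quad& z(x)\in\mathrm{SOL}(\mathcal Z(x),F(x,\bullet)).
\end{aligned}
\end{equation}
The cost $\tilde h_i$ and the random vector $\xi_i$ are private to agent $i$. The constraint is a variational inequality (VI): it asks that $z(x)\in\mathcal Z(x)\subseteq\R^p$ and that $F(x,z(x))^T(z'-z(x))\ge0$ for every $z'\in\mathcal Z(x)$. The map $F(x,z)=\E[\tilde F(x,z,\zeta)]$ can only be sampled. Thus \eqref{eq:prob} is a stochastic, distributed version of the MPEC~\cite{LPR}. For a single agent, Cui, Shanbhag, and Yousefian~\cite{CSY} obtained rates by smoothing $f$ and solving the VI inexactly. Ebrahimi, Shanbhag, and Yousefian~\cite{ESY} combined this approach with stochastic gradient tracking (GT)~\cite{PN,GNSD} in a method called rs-DZGT. Their main result~\cite[Thm.~1]{ESY} bounds the mean-square smoothed gradient by $\mathcal O(1/\sqrt K)$ and the mean-square consensus error by $\mathcal O(1/K)$ over $K$ iterations. A sequel~\cite{ESY2} studies central-difference variants, which scale better in $n$, as well as two-stage problems. We do not treat those variants.

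\noindent{\bf Gap.} The proof in~\cite{ESY} bounds the increments of the tracker by smoothness. This makes the tracking error depend on the consensus error and on the gradient, both of which depend on the tracking error. Resolving the loop takes eight lemmas, an auxiliary noise-free tracker, a Lyapunov function from~\cite{GNSD}, and three quadratic inequalities for the stepsize. Coupled recursions are also used for single-level Lipschitz problems~\cite{DGFM} and in recent analyses of biased and time-varying GT~\cite{Xu,Alg}. Under the hypotheses of~\cite{ESY}, however, the loop can be avoided at no cost.

\noindent{\bf Contributions.} {\bf (i)} We prove~\cite[Thm.~1]{ESY} by bounding the estimator, the tracker, the consensus error, and the gradient in this order, with no step referring to a later one. {\bf (ii)} Our bounds (Thm.~\ref{thm:main}) need no restriction on the stepsize constant or the horizon, and no symmetry of the weights. They imply the original inequality term by term (Cor.~\ref{cor:orig}). {\bf (iii)} We explain how two misprints in the original statement should be read (Remark~\ref{rem:read}).

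The individual tools are known. Controlling consensus through bounded search directions is the approach of Nedi\'c and Ozdaglar~\cite{NO}. The closest precedent we know is due to Mhanna and Assaad~\cite{MA}, who use a uniform bound on the tracking error to obtain a rate near $K^{-1/3}$ for a one-point method on smooth single-level problems. In~\cite[Lemma~4(ii)]{ESY}, a uniform bound is derived for the noise part of the tracker only. Our descent step is the argument of Ghadimi and Lan~\cite{GL} with a bias term; compare~\cite[Lemma~3.3]{DGFM}. What we add is the observation that a mean-square bound on the actual tracker yields the whole theorem, including its constants.

\noindent{\bf Outline of the paper.} Sections~\ref{sec:prelim} and~\ref{sec:alg} cover smoothing, the method, and the hypotheses. The proof occupies Section~\ref{sec:conv}. Section~\ref{sec:ex} solves one instance exactly, and Section~\ref{sec:conc} concludes.

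\noindent{\bf Notation.} Put $f_i(x)\triangleq\E[\tilde h_i(x,z(x),\xi_i)]$. Local vectors $u_1,\dots,u_m\in\R^n$ form the rows of $\mathbf u\in\R^{m\times n}$, and $\bar u$ is their mean. Let $\bJ\triangleq\frac1m\mathbf 1\mathbf 1^T$ and $\bP\triangleq\mathbf I-\bJ$. Then $\bP$ is an orthogonal projection, and $\bP\mathbf u$ has rows $u_i-\bar u$. The Euclidean and Frobenius norms are written $\|\bullet\|$, and the spectral norm is $\|\bullet\|_2$. For a random vector or matrix $U$ we use the norm
\[
\rms{U}\triangleq(\E[\|U\|^2])^{1/2}.
\]

\section{Preliminaries}\label{sec:prelim}
Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\R^n$, and fix $\eta>0$. The smoothing of $h:\R^n\to\R$ is $h^\eta(x)\triangleq\E[h(x+\eta u)]$, with $u$ uniform on $\mathbb B$. Being an average of translates of $h$, it inherits any lower bound and any Lipschitz constant of $h$. The next lemma is standard~\cite{FKM,CSY}.

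\begin{lemma}\label{lem:smooth}
Let $h$ be $L_0$-Lipschitz and let $v$ be uniform on $\eta\mathbb S$. Then
$\nabla h^\eta(x)=\tfrac n{\eta^2}\E[(h(x+v)-h(x))v]$,
and $\nabla h^\eta$ is Lipschitz with constant $L\triangleq nL_0/\eta$.
\end{lemma}
\begin{proof}
By the divergence theorem, the gradient of $x\mapsto\int_{x+\eta\mathbb B}h$ is the boundary integral of $h$ times the outer normal $v/\eta$. The ratio of area to volume is $n/\eta$, so $\nabla h^\eta(x)=\frac n{\eta^2}\E[h(x+v)v]$. The two claims follow from $\E[v]=0$ and $\|v\|=\eta$, respectively.
\end{proof}

\section{Algorithm outline}\label{sec:alg}
Algorithms~\ref{alg:upper} and~\ref{alg:lower} restate the method of~\cite{ESY}, with its updates in matrix form~\cite[eqs.~(6)--(7)]{ESY}. Each agent forms a finite difference from two approximate equilibria, feeds it to the tracker $\by_k$, and steps along the tracker.

\begin{algorithm}
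\caption{rs-DZGT~\cite{ESY}}\label{alg:upper}
\begin{algorithmic}[1]
\State {\bf input} weights $\bw$, stepsize $\gamma>0$, radius $\eta>0$, and a possibly random $\bx_0$; set $\by_{-1}=\bg_{-1}=0$
\For{$k=0,1,\dots$}
\State Each agent $i$ draws $\xi_{i,k}$ and $v_{i,k}\in\eta\mathbb S$
\State It runs Algorithm~\ref{alg:lower} at $x_{i,k}$ and at $x_{i,k}+v_{i,k}$, with outputs $z_{i,k}$ and $z^+_{i,k}$, and sets
\begin{align*}
g_{i,k}:=\tfrac n{\eta^2}\big(&\tilde h_i(x_{i,k}+v_{i,k},z^+_{i,k},\xi_{i,k})\\
&-\tilde h_i(x_{i,k},z_{i,k},\xi_{i,k})\big)v_{i,k}
\end{align*}
\State The agents communicate and update
\begin{align}
\by_k&:=\bw\by_{k-1}+\bg_k-\bg_{k-1},\label{eq:y}\\
\bx_{k+1}&:=\bw\bx_k-\gamma\by_k\label{eq:x}
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Lower-level solver in round $k$~\cite{ESY}}\label{alg:lower}
\begin{algorithmic}[1]
\State {\bf input} $\hat x$, $z_0\in\mathcal Z(\hat x)$, $\hat\gamma>1/(2\mu_F)$, and $\Gamma>0$
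\For{$t=0,\dots,\lfloor\sqrt{k+1}\rfloor$}
\State Draw a fresh sample $\zeta_t$ and project:
\[z_{t+1}:=\Pi_{\mathcal Z(\hat x)}\big[z_t-\tfrac{\hat\gamma}{t+\Gamma}\tilde F(\hat x,z_t,\zeta_t)\big]\]
\EndFor
\State {\bf return} the last iterate
\end{algorithmic}
\end{algorithm}

Let $\mathcal F_k$ be generated by $\bx_0$ and all randomness of rounds $0,\dots,k-1$, so that $\bx_k$ is $\mathcal F_k$-measurable. We state the hypotheses of~\cite{ESY} in the form in which they are used there.

\begin{assumption}\label{as:w}
The matrix $\bw$ is doubly stochastic, and $\rho\triangleq\|\bw-\bJ\|_2<1$. (For symmetric $\bw$, as in~\cite{ESY}, $\rho$ is the second largest eigenvalue modulus.)
\end{assumption}
\begin{assumption}\label{as:samples}
Samples are fresh: $v_{i,k}$ is uniform on $\eta\mathbb S$ and independent of $\mathcal F_k$, while $\xi_{i,k}$ is distributed as $\xi_i$ and independent of $(\mathcal F_k,v_{i,k},z_{i,k},z^+_{i,k})$.
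\end{assumption}
\begin{assumption}\label{as:inf}
The function $f$ is bounded below.
\end{assumption}
\begin{assumption}\label{as:lip}
The maps $\tilde h_i(\bullet,z(\bullet),\xi_i)$ and $\tilde h_i(x,\bullet,\xi_i)$ have Lipschitz constants $L_0(\xi_i)$ and $\tilde L_0(\xi_i)$, where $\rms{L_0(\xi_i)}\le L_0$ and $\rms{\tilde L_0(\xi_i)}\le\tilde L_0$ for all $i$.
\end{assumption}
\begin{assumption}\label{as:vi}
Every $\mathcal Z(x)$ is nonempty, closed, and convex. Every $F(x,\bullet)$ is $L_F$-Lipschitz and $\mu_F$-strongly monotone.
\end{assumption}

The statement of~\cite[Thm.~1]{ESY} also involves the mean-square accuracy $\varepsilon_k$ of Algorithm~\ref{alg:lower}. Namely, the output $\hat z$ of each call in round $k$ satisfies
\begin{equation}\label{eq:acc}
\E[\|\hat z-z(\hat x)\|^2]\le\varepsilon_k\triangleq\frac{C_z}{\sqrt{k+1}+\Gamma},
\end{equation}
where $C_z$ is the constant written $\mathcal O(1)$ in~\cite{ESY}.

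\begin{remark}
In~\cite{ESY}, the bound \eqref{eq:acc} is quoted from~\cite{CSY}. It tacitly requires control of the lower-level noise and starting points. For example, if $\mathcal Z(x)=\R$ and $\tilde F=z-\zeta$ with $\zeta$ of infinite variance, no finite $\varepsilon_0$ exists. Like~\cite{ESY}, we use Algorithm~\ref{alg:lower} only through \eqref{eq:acc}. For completeness, Prop.~\ref{prop:lower} proves \eqref{eq:acc} under the usual conditions.
\end{remark}

\section{Convergence theory}\label{sec:conv}
Assumptions~\ref{as:w}--\ref{as:vi} and \eqref{eq:acc} are in force through Cor.~\ref{cor:orig}. The quantities to be bounded are
\[
d_k\triangleq\E[\|\nabla f^\eta(\bar x_k)\|^2],\qquad e_k\triangleq\E[\|\bP\bx_k\|^2].
\]
We take $e_0$ and $\Delta\triangleq\E[f^\eta(\bar x_0)]-\inf f$ to be finite, since the bound in~\cite{ESY} is vacuous otherwise. Define
\[
b_k\triangleq\tfrac{2n\tilde L_0\sqrt{\varepsilon_k}}\eta,\qquad G\triangleq nL_0+b_0,\qquad Y\triangleq\tfrac{2\sqrt m\,G}{1-\rho}.
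\]
Let $g^\eta_{i,k}$ be $g_{i,k}$ computed with the exact equilibria $z(x_{i,k})$ and $z(x_{i,k}+v_{i,k})$. We begin with three elementary properties of the estimator (cf.~\cite[Lemmas~3 and~4(i)]{ESY}).

\begin{lemma}[Estimator]\label{lem:est}
For all $i$ and $k\ge0$, we have
(i)~$\E[g^\eta_{i,k}\mid\mathcal F_k]=\nabla f_i^\eta(x_{i,k})$;
(ii)~$\rms{g_{i,k}-g^\eta_{i,k}}\le b_k$;
(iii)~$\rms{g_{i,k}}\le G$.
\end{lemma}
\begin{proof}
(i) Average over $\xi_{i,k}$, and then apply Lemma~\ref{lem:smooth} to the $L_0$-Lipschitz function $f_i$.

(ii) By Assumption~\ref{as:lip}, $\|g_{i,k}-g^\eta_{i,k}\|$ is at most
\[
\tfrac n\eta\tilde L_0(\xi_{i,k})\big(\|z^+_{i,k}-z(x_{i,k}+v_{i,k})\|+\|z_{i,k}-z(x_{i,k})\|\big).
\]
The two random factors are independent, and their norms $\rms{\bullet}$ are at most $\tilde L_0$ and $2\sqrt{\varepsilon_k}$.

(iii) Assumption~\ref{as:lip} gives $\|g^\eta_{i,k}\|\le nL_0(\xi_{i,k})$. Combine this with (ii) and $b_k\le b_0$.
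\end{proof}

The next lemma is where we depart from~\cite{ESY}: the increment $\bg_k-\bg_{k-1}$ is bounded by the triangle inequality alone.

\begin{lemma}[Consensus]\label{lem:cons}
For all $\beta>0$ and $k\ge0$,
\[
e_{k+1}\le(1+\beta)\rho^2e_k+(1+\tfrac1\beta)\gamma^2Y^2.
\]
\end{lemma}
\begin{proof}
Since $\bP\bw=(\bw-\bJ)\bP$, we have $\|\bP\bw\mathbf u\|\le\rho\|\bP\mathbf u\|$ for every $\mathbf u$. Hence \eqref{eq:y} and Lemma~\ref{lem:est}(iii) give
\[
\rms{\bP\by_k}\le\rho\rms{\bP\by_{k-1}}+2\sqrt m\,G.
\]
As $\by_{-1}=0$ and $\rho Y+2\sqrt m\,G=Y$, induction yields $\rms{\bP\by_k}\le Y$. Likewise, \eqref{eq:x} gives $\sqrt{e_{k+1}}\le\rho\sqrt{e_k}+\gamma Y$. Square this and use $(s+t)^2\le(1+\beta)s^2+(1+\frac1\beta)t^2$.
\end{proof}

\begin{lemma}[Descent]\label{lem:desc}
For all $k\ge0$,
\[
\tfrac12d_k\le\tfrac{\E[f^\eta(\bar x_k)]-\E[f^\eta(\bar x_{k+1})]}\gamma+\tfrac{\gamma LG^2}2+\tfrac{L^2}me_k+b_k^2.
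\]
\end{lemma}
\begin{proof}
Averaging the rows of \eqref{eq:y} shows inductively that $\bar y_k=\bar g_k$. So $\bar x_{k+1}=\bar x_k-\gamma\bar g_k$, where $\rms{\bar g_k}\le G$. Since $f^\eta$ is Lipschitz, all expectations below are finite. Write $p_k\triangleq\nabla f^\eta(\bar x_k)$. By $L$-smoothness,
\[
\E[f^\eta(\bar x_{k+1})]\le\E[f^\eta(\bar x_k)]-\gamma\E[p_k^T\bar g_k]+\tfrac{\gamma^2LG^2}2.
\]
Collect the errors due to disagreement and inexactness in
\[
r_k\triangleq\tfrac1m\textstyle\sum_{i}\big(\nabla f_i^\eta(x_{i,k})-\nabla f_i^\eta(\bar x_k)+g_{i,k}-g^\eta_{i,k}\big).
\]
By Lemma~\ref{lem:est}(i), $\E[\bar g_k-p_k-r_k\mid\mathcal F_k]=0$. As $p_k$ is $\mathcal F_k$-measurable,
\[
\E[p_k^T\bar g_k]=\E[p_k^T(p_k+r_k)]\ge\tfrac12d_k-\tfrac12\E[\|r_k\|^2].
\]
Finally, convexity of $\|\bullet\|^2$ and Lemmas~\ref{lem:smooth} and~\ref{lem:est}(ii) give
\[
\tfrac12\E[\|r_k\|^2]\le\tfrac1m\textstyle\sum_i\big(L^2\E[\|x_{i,k}-\bar x_k\|^2]+b_k^2\big),
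\]
and the right side equals $\frac{L^2}me_k+b_k^2$.
\end{proof}

It remains to average over time. We write
\[
\mathcal D_K\triangleq\tfrac1K\textstyle\sum_{k=0}^{K-1}d_k,\qquad\mathcal E_K\triangleq\tfrac1K\sum_{k=0}^{K-1}e_k,
\]
and abbreviate $c\triangleq1-(1+\beta)\rho^2$ and $\kappa\triangleq1+\frac1\beta$.

\begin{theorem}\label{thm:main}
Let $C_0>0$ and $K\ge1$ be arbitrary, and run Algorithm~\ref{alg:upper} with $\gamma=C_0/\sqrt K$. For every $\beta>0$ with $c>0$,
\begin{align}
c\,\mathcal E_K&\le\tfrac{e_0+\kappa C_0^2Y^2}K,\label{eq:E}\\
\tfrac12\mathcal D_K&\le\Big(\tfrac\Delta{C_0}+\tfrac{LG^2C_0}2+\tfrac{8n^2\tilde L_0^2C_z}{\eta^2}\Big)\tfrac1{\sqrt K}+\tfrac{L^2}m\mathcal E_K.\label{eq:D}
\end{align}
In particular, $\mathcal E_K=\mathcal O(1/K)$ and $\mathcal D_K=\mathcal O(1/\sqrt K)$, so $\mathcal O(\epsilon^{-2})$ iterations bring both below $\epsilon$.
\end{theorem}
\begin{proof}
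Lemma~\ref{lem:cons} reads $c\,e_k\le e_k-e_{k+1}+\kappa\gamma^2Y^2$. Averaging over $k<K$ gives \eqref{eq:E}. Averaging Lemma~\ref{lem:desc} gives \eqref{eq:D}, because $f^\eta\ge\inf f$ and $\sum_{k<K}\varepsilon_k\le C_z\int_0^Kt^{-1/2}dt=2C_z\sqrt K$.
\end{proof}

This completes the convergence proof. To confirm that nothing has been lost, we compare with the constants of~\cite{ESY}. In our notation, with $Q=\alpha\gamma$, they are
\begin{align*}
C_1&=\tfrac12-\tfrac{3\beta}4-\tfrac{\gamma L}2-8Q\gamma L^2\kappa^2,\\
C_2&=c-\tfrac{\gamma L^2}{2\beta m}-\tfrac{\gamma L}m\big(1-\tfrac\beta2-\gamma L\big)\\
&\quad-QL^2\big(4\kappa^2+(1+\beta)\rho^2\kappa+\tfrac{8\gamma^2L\kappa^2}m\big),\\
C_4&=(2L+6\kappa+4L^2\kappa^2)M,\\
M&=2m(n^2L_0^2+b_0^2)\big(1+\tfrac{8(1+\rho^2)}{(1-\rho^2)^2}\big),\\
\theta&=\tfrac{16n^2\tilde L_0^2}{\beta\eta^2},\qquad\underline{\mathbf L}=\inf f-L_0\eta,\\
\mathbf L_0&=\E[f^\eta(\bar x_0)]+e_0+Q\,\E[\|\bP\nabla\mathbf f^\eta(\bx_0)\|^2].
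\end{align*}
Here $\nabla\mathbf f^\eta(\bx_0)$ has rows $\nabla f_i^\eta(x_{i,0})$. The normalization of $C_4$ is discussed in Remark~\ref{rem:read}.

\begin{corollary}[{Theorem 1 of~\cite{ESY}}]\label{cor:orig}
Suppose that $0<\beta<\frac23$, $c>0$, and $4\alpha\kappa^2(1-\frac{3\beta}2)>1$. Let $C_0$ be any positive number, for instance the value $\min\{T_1,T_2,T_3\}$ prescribed in~\cite{ESY}. If $K\ge4L^2C_0^2(1-\frac{3\beta}2)^{-2}$ and $\gamma=C_0/\sqrt K$, then
\begin{multline}\label{eq:orig}
C_1\mathcal D_K+\tfrac{C_2\sqrt K}{C_0}\mathcal E_K\\
\le\Big(\tfrac{\mathbf L_0-\underline{\mathbf L}}{C_0}+C_4C_0+2\sqrt2\,\theta C_z\Big)\tfrac1{\sqrt K}.
\end{multline}
\end{corollary}
\begin{proof}
Adding $\sqrt K/C_0$ times \eqref{eq:E} to \eqref{eq:D} gives
\begin{multline*}
\tfrac12\mathcal D_K+\big(c-\tfrac{\gamma L^2}m\big)\tfrac{\sqrt K}{C_0}\mathcal E_K\\
\le\Big(\tfrac{\Delta+e_0}{C_0}+\big(\tfrac{LG^2}2+\kappa Y^2\big)C_0+\tfrac\beta2\theta C_z\Big)\tfrac1{\sqrt K}.
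\end{multline*}
We compare the five coefficients. Clearly $C_1\le\frac12$, $\Delta+e_0\le\mathbf L_0-\underline{\mathbf L}$, and $\frac\beta2\le2\sqrt2$. The condition on $K$ gives $\gamma L\le\frac12$, so every term subtracted in $C_2$ is nonnegative. Hence $C_2\le c-4\alpha\kappa^2\gamma L^2\le c-\gamma L^2/m$. Lastly, $(s+t)^2\le2(s^2+t^2)$ yields
\[
G^2\le Y^2=m(nL_0+b_0)^2\,\tfrac{4(1+\rho)^2}{(1-\rho^2)^2}\le M,
\]
so that $\frac{LG^2}2+\kappa Y^2\le(\frac L2+\kappa)M\le C_4$.
\end{proof}

\begin{remark}\label{rem:read}
Inequality \eqref{eq:orig} differs from the printed display of~\cite[Thm.~1]{ESY} in two places.

(a) The printed left side has $d_k$ and $e_k$ with $k$ unquantified. It is derived by summing over $k<K$ and dividing by $K$, so it stands for the time average. Equivalently, $k$ is drawn uniformly from $\{0,\dots,K-1\}$. It cannot hold for every $k$, since $d_0$ and $e_0$ do not decrease with $K$.

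(b) The printed $C_4$ is $\gamma^2$ times the one above, and it is multiplied by $\gamma^2$ again in~\cite[Lemma~8]{ESY}, although the preceding lemmas supply this factor only once. If $\theta>0$, the printed version follows from \eqref{eq:orig} all the same: take its unspecified $\mathcal O(1)$ to be $C_z+C_4C_0/(2\sqrt2\,\theta)$, which does not depend on $K$. If $\theta=0$, the printed version can fail, as Section~\ref{sec:ex} shows.
\end{remark}

We finish by verifying \eqref{eq:acc} with the classical stochastic approximation argument (cf.~\cite{NJLS}).

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:vi} hold. Suppose that $\rms{\tilde F(x,z,\zeta)-F(x,z)}\le\nu$ for all $x$ and $z\in\mathcal Z(x)$, and that every call of Algorithm~\ref{alg:lower} has $\rms{z_0-z(\hat x)}\le D$. Then \eqref{eq:acc} holds, with $C_z$ depending only on $\mu_F,L_F,\hat\gamma,\Gamma,\nu,D$.
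\end{proposition}
\begin{proof}
Put $s=t+\Gamma$ and $u_t=s\,\E[\|z_t-z(\hat x)\|^2]$. The point $z(\hat x)$ is fixed by the noise-free update, the projection is nonexpansive, and the noise has conditional mean zero. Expanding the square and using Assumption~\ref{as:vi}, we obtain
\[
u_{t+1}\le(1+\tfrac1s)\Big[\big(1-\tfrac{2\mu_F\hat\gamma}s+\tfrac{L_F^2\hat\gamma^2}{s^2}\big)u_t+\tfrac{\nu^2\hat\gamma^2}s\Big].
\]
The coefficient of $u_t$ is $1-2\delta/s+\mathcal O(s^{-2})$, where $\delta=\mu_F\hat\gamma-\frac12>0$. So there is $t_0$, depending only on the listed constants, such that for $t\ge t_0$ we have $s\ge\max\{1,\delta\}$ and
\[
u_{t+1}\le(1-\tfrac\delta s)u_t+\tfrac{2\nu^2\hat\gamma^2}s\le\max\big\{u_t,\tfrac{2\nu^2\hat\gamma^2}\delta\big\}.
\]
The first recursion bounds $u_0,\dots,u_{t_0}$, starting from $u_0\le\Gamma D^2$. Thus $\sup_tu_t\le C_z$ for a constant of the stated form. The output has index $t\ge\sqrt{k+1}$, which gives \eqref{eq:acc}.
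\end{proof}

\section{An Analytical Example}\label{sec:ex}
The following instance shows that the triangle inequality in Lemma~\ref{lem:cons} gives the right order. It also supports Remark~\ref{rem:read}(b).

\textbf{Problem and algorithm parameters.} Take $n=\eta=1$, $\bw=\bJ$, $\bx_0=0$, $\mathcal Z(x)=\{0\}$, and $\tilde F=z$. Let $\tilde h_i(x,z,\xi)=\xi x$, where the $\xi_{i,k}$ are independent uniform signs. Then $f_i\equiv0$, $L_0=1$, and $\rho=\tilde L_0=\theta=0$.

\textbf{Evaluation of the consensus error.} Here $g_{i,k}=\xi_{i,k}$ and $\bP\bw=0$, so $\bP\bx_{k+1}=-\gamma\bP(\bg_k-\bg_{k-1})$. Since $\bP$ has trace $m-1$, we get $e_0=0$, $e_1=(m-1)\gamma^2$, and $e_k=2(m-1)\gamma^2$ for $k\ge2$. Therefore
\[
K\mathcal E_K\to2(m-1)C_0^2\qquad(K\to\infty).
\]

\textbf{Insights.} The bound \eqref{eq:E} reads $K\mathcal E_K\le4\kappa mC_0^2$, so its order in $K$, $m$, and $C_0$ is attained. Now replace $C_4$ by $\gamma^2C_4$ in \eqref{eq:orig}, multiply by $\sqrt K$, and let $K\to\infty$. Since $\mathcal D_K=0$, $C_2\to1$, and $\mathbf L_0-\underline{\mathbf L}=1$, the result would be $2(m-1)C_0^2\le1$. This is false for large $m$ and fixed $\alpha,\beta$, because the $C_0$ of~\cite{ESY} is nondecreasing in $m$. Indeed, $T_1$ and $T_3$ do not involve $m$, and $T_2$ is the positive root of a quadratic $at^2+bt+c$ whose coefficients $a,b<0$ increase with $m$.

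\section{CONCLUSIONS}\label{sec:conc}
The Lipschitz hypotheses behind rs-DZGT bound its gradient estimates wherever the iterates lie. Consensus can therefore be settled before descent is considered, and the guarantee of~\cite{ESY} reduces to one induction and two telescoping sums. The same proof removes the conditions on $C_0$ and $K$, and it shows that the coefficient of $K^{-1/2}$ in \eqref{eq:D} involves neither $m$ nor $\rho$. It does rely on global Lipschitz continuity, so it does not replace coupled analyses of GT for objectives with unbounded gradients.

\end{document}
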